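# Three possible infectors can prevent uniform root-$n$ estimation of the contact interval distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately the contact interval cumulative hazard $\Lambda(\tau)$ can be estimated when who-infects-whom is not observed but nearly every case has only a few possible infectors. Our example is an SIR epidemic with unit infectious period on a complete bipartite network with a fixed number $k$ of hubs and $n$ leaves, started by one hub. Errors are worst-case over a class of bounded or Hölder hazards.

When observation stops at time one, the optimal error is of order $n^{-1/2}$ for $k\le2$. For $k=3$, it is $n^{-(1-\tau)/2}$ up to logarithmic factors, and the worst-case coverage of the marginal Nelson–Aalen confidence interval tends to zero whatever smoother is used. At $\tau=1$, the exact order for hazards of smoothness $\beta$ is $(\ln n)^{-1-\beta}$ for every $k\ge3$. This logarithmic accuracy is attainable on any known network in which enough persons with boundedly many contacts are followed to age one.

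When the bipartite epidemic is observed to its end and $0<\tau<1$, the root-$n$ rate is attainable up to logarithmic factors if and only if $k\le3$. For bounded hazards, the optimal exponent is then of order $1/k$.

## 1. Introduction

Decisions about isolation and quarantine depend on how infectiousness changes over the course of an infection, and they are often made from data that do not reveal who infected whom. Kenah (2011) proposed analyzing such data through the *contact interval*, the waiting time from the onset of infectiousness in one person until a contact able to infect a given neighbor. Kenah (2013) made this analysis nonparametric. His *marginal Nelson–Aalen estimator* divides each infection among its possible infectors, with weights obtained from a smoothed EM algorithm. In simulations, it worked well on a sparse network and badly under mass action, where each case has a very large number of possible infectors.

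This contrast suggests that unobserved infectors cost only a constant factor when each case has few of them. The proposed variance estimate suggests the same, because it is at most twice the average complete-data variance estimate. In the regression extension of Kenah (2015), the large-sample conditions restrict the number of infectors per susceptible but not the number of susceptibles per infector. Recent work has treated variable selection (Lee et al., 2026) and information loss in parametric models (Asaduzzaman, 2026). We know of no earlier minimax analysis for a bounded number of possible infectors.

We show that three possible infectors can change the rate of convergence. Suppose many susceptibles share $k$ infectious contacts, one with onset at time $0$ and the others with onset at time $\delta$. The data reveal the total cumulative hazard $A(t)=\Lambda(t)+(k-1)\Lambda(t-\delta)$, so
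$$
\Lambda(\tau)=\sum_{0\le q\le\tau/\delta}(1-k)^qA(\tau-q\delta). \tag{1}
$$
The coefficients are bounded when $k=2$ and grow exponentially when $k\ge3$. No special latent periods are needed to produce this pattern: for suitable hazards, the epidemic nearly synchronizes the onsets by itself.

The closest mathematical work concerns deconvolution with a fixed, known kernel. Hall and Meister (2007) and Belomestny and Goldenshluger (2021) studied kernels whose Laplace transforms vanish on the imaginary axis. The latter treated discrete kernels and multiple zeros, and they inverted along a shifted vertical line, as we do. Abramovich et al. (2013) studied deconvolution on a finite time interval under a stability condition that excludes zeros in the right half-plane. That such a zero can hide a growing signal is familiar in control theory (Teixeira et al., 2012). Here the kernel is random and is generated by the unknown hazard. Lower bounds must therefore be realized by an epidemic, and upper bounds must hold for all onset times.

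The rest of Section 1 defines the model and states the results. Section 2 constructs estimators, Section 3 proves the lower bounds, and Section 4 discusses limitations. Two analytic lemmas are proved in the appendices.

### 1.1 Epidemic model and observed data

We use the stochastic SEIR model of Kenah (2013) on a known network, with $C_{ij}=1$ when $i$ can infect $j$. The contact intervals $\tau_{ij}$ of these ordered pairs are mutually independent with a common hazard $\lambda$, and they are independent of the latent and infectious periods. Person $i$ makes infectious contact with $j$ at infectiousness age $\tau_{ij}$ if still infectious. Imported infections occur at time $0$. We observe all infection, onset and removal times up to a fixed time $T$, and we estimate $\Lambda(\tau)=\int_0^\tau\lambda$.

The *hub model* has $k$ hubs and $n$ leaves, such as staff and their clients, with $C_{ij}=1$ exactly when one of $i,j$ is a hub and the other is a leaf. Hub 1 is the only imported infection. Latent periods are zero and infectious periods are one. We call $T=1$ the *interim analysis* and $T=\infty$ the *final analysis*.

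Fix $\beta\ge0$ and $L>0$. Let $\|\cdot\|_0$ be the supremum norm on $[0,1]$. For $\beta>0$ and $q=\lceil\beta\rceil-1$, let $\|\cdot\|_\beta$ be the sum of the supremum norms of the derivatives of orders $0,\dots,q$ and the $(\beta-q)$-Hölder constant of the last. Let $\mathcal H=\{\lambda\ge0:\|\lambda\|_\beta\le L\}$. The minimax risk in the hub model is
$$
R_n(\tau)=\inf_{\hat\Lambda}\sup_{\lambda\in\mathcal H}\mathbb E_\lambda|\hat\Lambda(\tau)-\Lambda(\tau)|.
$$
Positive constants $c$ and $C$ depend at most on $k,\beta,L,\tau$. Inequalities involving $n$ hold for all large $n$, and $\asymp$ denotes equality up to such constants.

### 1.2 The marginal Nelson–Aalen estimator

Let $Y(u)$ be the number of pairs at risk at infectiousness age $u$. Each non-imported infection is given unit mass, divided among the infectiousness ages of its possible infectors. If $\widetilde N$ is the resulting measure, the estimator and variance estimate of Kenah (2013) satisfy
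$$
\widetilde\Lambda(\tau)=\int_0^\tau\frac{d\widetilde N}{Y},\qquad
\widetilde\sigma^2(\tau)\le2\int_0^\tau\frac{d\widetilde N}{Y^2}. \tag{2}
$$
The confidence limits are $\widetilde\Lambda\exp(\pm z\widetilde\sigma/\widetilde\Lambda)$ for a normal quantile $z$. We make no assumption about how the mass is divided.

### 1.3 Main results

Let $r_n(\tau)=n^{-(1-\tau)/2}(\ln n)^{-1-\beta}$.

**Theorem 1 (interim analysis).** *In the hub model, let $T=1$ and $0<\tau\le1$.*

*(a) If $k\le2$, then $R_n(\tau)\asymp n^{-1/2}$.*

*(b) If $k\ge3$, then for every $\gamma\in(0,1)$,*
$$
\sup_{\hat\Lambda}\inf_{\lambda\in\mathcal H}\Pr\nolimits_\lambda\{|\hat\Lambda(\tau)-\Lambda(\tau)|\le c\gamma r_n(\tau)\}\le\gamma+o(1).
$$
*In particular, $R_n(\tau)\ge c\,r_n(\tau)$.*

*(c) If $k=3$, then $R_n(\tau)\le Cn^{-(1-\tau)/2}(\ln n)^{5/2}$. For every $k\ge3$, $R_n(1)\asymp(\ln n)^{-1-\beta}$.*

*(d) If $k\ge3$, the infimum over $\mathcal H$ of the coverage probability of the marginal Nelson–Aalen interval for $\Lambda(\tau)$ tends to zero.*

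**Theorem 2 (final analysis).** *In the hub model, let $T=\infty$ and $0<\tau<1$.*

*(a) If $k\le2$, then $R_n(\tau)\asymp n^{-1/2}$. If $k=3$, then $cn^{-1/2}\le R_n(\tau)\le Cn^{-1/2}(\ln n)^{5/2}$.*

*(b) If $k\ge4$ and $d=\max\{2,\lceil k/2\rceil-1\}$, then*
$$
c\,n^{-\frac12+\frac{d-1}{2(d+1)(1+\beta)}}\le R_n(\tau)\le Cn^{-\frac1{2k-2}}(\ln n)^{5/2}.
$$
*For $\beta=0$, the lower bound is $cn^{-1/(d+1)}\ge cn^{-2/k}$.*

The last result concerns the general model. Call a non-imported person $j$ *eligible* if $C_{ij}=1$ for at most $k$ persons $i$, and let $e_j$ be the first onset of infectiousness among these contacts. Let $J$ consist of the first $m$ eligible persons with $e_j<T$, ordered by $e_j$ and then by index, or all of them if there are fewer than $m$.

Follow each $j\in J$ from $e_j$ until the first of four events: infection of $j$, removal of a contact of $j$, time $T$, and time $e_j+1$. Let $f_j$ be the length of this follow-up, and let $U=\#\{j\in J:f_j=1\}$.

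**Theorem 3 (arbitrary networks).** *For each $m\ge2$, there is an estimator such that, in every model of Section 1.1 with $\lambda|_{[0,1]}\in\mathcal H$,*
$$
\Pr\Big\{U\ge m^{3/4}\ \text{ and }\ \sup_{\tau\le1}|\hat\Lambda(\tau)-\Lambda(\tau)|>C(\ln m)^{-1-\beta}\Big\}\le k^2m^{-1/3}.
$$
*The constant $C$ depends only on $k$, $\beta$ and $L$.*

## 2. Methods

All martingales below are indexed by absolute time, and all estimates are truncated to $[0,L]$. In the hub model, extend $\lambda$ by zero outside $(0,1]$. Let $\mu$ put unit mass at each observed hub infection time $t_i$, and define
$$
\alpha(t)=(\lambda*\mu)(t)=\sum_i\lambda(t-t_i),\qquad A(t)=\int_0^t\alpha,\qquad P(s)=\sum_ie^{-st_i}.
$$
Up to time $T$, every susceptible leaf has hazard $\alpha$. Each infected hub other than the first is infected within two time units of an earlier hub, so $\alpha$ vanishes after time $2k$.

Let $N(t)$ count infected leaves, let $X(t)$ count leaves susceptible just before $t$, and let $\hat A(t)=\int_0^tdN/X$. Independently for each leaf, all $k$ incoming contact intervals exceed one with probability at least $2p$, where $p=e^{-kL}/2$. Thus the event
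$$
\mathcal G=\{X(t)\ge pn\text{ for all }t\}
$$
has probability at least $1-e^{-cn}$. On $\mathcal G$, the error $\hat A-A$ agrees up to time $T$ with the martingale
$$
M(t)=\int_0^{t\wedge T}\mathbf 1_{X(u)\ge pn}\Big\{\frac{dN(u)}{X(u)}-\alpha(u)\,du\Big\}.
$$
Its jumps and predictable variation are at most $C/n$, and its total variation is at most $C$.

### 2.1 Estimation when who-infects-whom is observed

For hub 1, infectiousness age equals absolute time. Replacing $N$ by the number of leaves infected by hub 1 replaces $\alpha$ by $\lambda$. This gives risk $O(n^{-1/2})$ for every $k$.

No better order is possible, with or without infectors. Under the constant hazards $L/2$ and $L/2+n^{-1/2}$, the laws of all $2kn$ contact intervals, censored at one, have bounded Kullback–Leibler divergence. The claim follows from the two-point method, because any two laws satisfy
$$
\int\min(dQ,dQ')\ge\tfrac12e^{-\mathrm{KL}(Q,Q')} \tag{3}
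$$
(Tsybakov, 2009, Lemma 2.6).

### 2.2 Estimation with at most two possible infectors

If $k=1$, or if hub 2 is not infected by time $\tau$, we use $\hat A(\tau)$. Otherwise, equation (1) with $\delta=t_2$ gives $\Lambda(\tau)=\int_0^\tau g\,dA$, where $g(t)$ indicates that $\lfloor(\tau-t)/t_2\rfloor$ is even. We then use $\int_0^\tau g\,d\hat A$. The first case corresponds to $g=1$.

On $[0,t_2\wedge\tau]$, the function $g$ is the indicator of at most two intervals, so this part of $\int g\,dM$ is bounded by $4\sup|M|$. The remaining integrand $g(t)\mathbf 1_{t_2<t\le\tau}$ is predictable. Doob's inequality and the martingale isometry give $\mathbb E|\int_0^\tau g\,dM|\le Cn^{-1/2}$. This proves Theorems 1 and 2 for $k\le2$.

### 2.3 Estimation with three or more possible infectors

We need to know how often $P$ is small on a vertical line. Let $\kappa=1$ for $k\le3$ and $\kappa=1/(k-1)$ for $k\ge4$. Appendix A proves the following bound.

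**Lemma 1.** *Let $P(s)=\sum_ie^{-sa_i}$ have at most $k$ terms, with $a_1=0$ and all $a_i\ge0$. For all $\sigma\ge0$ and $W,\epsilon>0$,*
$$
\mathrm{Leb}\{|\omega|\le W:|P(\sigma+\mathrm i\omega)|\le\epsilon\}\le CW\epsilon^\kappa,
$$
*where $C$ depends only on $k$.*

Let $\sigma=\frac12\ln n$ if $T=1$ and $\sigma=1$ if $T=\infty$. With $s=\sigma+\mathrm i\omega$ and $\eta=(\ln n/n)^{1/2}$, define
$$
\hat\Lambda(\tau)=\frac1{2\pi}\int_{-n}^n\frac{e^{s\tau}\mathbf 1_{|P(s)|\ge\eta}}{sP(s)}\Big\{\int_0^Te^{-st}\,d\hat A(t)\Big\}d\omega .
$$
Let $\ell(s)=\int_0^1e^{-st}\lambda(t)\,dt$. Then $|\ell|\le L$ and $\int|\ell|^2d\omega\le2\pi L^2$. In the inversion formula
$$
\Lambda(\tau)=\frac1{2\pi}\int_{-\infty}^\infty\frac{e^{s\tau}\ell(s)}s\,d\omega,
$$
the region $|\omega|>n$ contributes at most $Ce^{\sigma\tau}n^{-1/2}$ by the Cauchy–Schwarz inequality. On $\mathcal G$,
$$
\int_0^Te^{-st}d\hat A(t)-P(s)\ell(s)=\int_0^Te^{-st}dM(t)-\int_T^\infty e^{-st}\alpha(t)\,dt. \tag{4}
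$$
The last term is zero if $T=\infty$ and $O(n^{-1/2})$ if $T=1$.

A real martingale $Z$ started at zero, with jumps bounded by $b$ and predictable variation bounded by $v$, satisfies $\Pr(|Z|\ge x)\le2\exp[-x^2/\{2(v+bx)\}]$ (van de Geer, 1995, Lemma 2.1). Apply this to the real and imaginary parts of $\int e^{-st}dM$ on a grid of spacing $1/n$ in $[-n,n]$. The derivative of this integral in $\omega$ is bounded by $C$. Thus (4) is $O(\eta)$ uniformly in $|\omega|\le n$ with probability at least $1-C/n$. On that event,
$$
|\hat\Lambda(\tau)-\Lambda(\tau)|\le Ce^{\sigma\tau}\Big\{n^{-1/2}+\int_{-n}^n\min\Big(1,\frac\eta{|P(s)|}\Big)\frac{d\omega}{|s|}\Big\}.
$$
By Lemma 1,
$$
\int_{-W}^W\min(1,\eta/|P|)\,d\omega\le CW\int_0^1\min\{1,(\eta/y)^\kappa\}\,dy\le CW\eta^\kappa\ln n.
$$
Since $|s|\ge\max(1,|\omega|)$, summing over dyadic $W$ gives
$$
R_n(\tau)\le Ce^{\sigma\tau}n^{-\kappa/2}(\ln n)^{5/2}.
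$$
This proves the first assertion of Theorem 1(c) and the remaining upper bounds in Theorem 2.

### 2.4 Estimation on an arbitrary network

On a general network, each person has a different exposure history. We find one person whose total cumulative hazard is fitted well and apply a quantitative form of the convolution theorem of Titchmarsh (1926), proved in Appendix B.

**Lemma 2.** *Let $\mu$ be a sum of at most $k$ unit masses in $[0,1]$, one of them at zero. Let $H(t)=\int_0^th$ with $\|h\|_\beta\le2L$, and set $H(t)=0$ for $t<0$. If $\int_0^1|H*\mu|\le\eta\le1/2$, then $\sup_{[0,1]}|H|\le C\{\ln(1/\eta)\}^{-1-\beta}$.*

For $j\in J$, measure time $x$ from $e_j$. Let $\mu_j$ put unit mass at each onset among the contacts of $j$ in $[0,f_j]$, and let $N_j(x)$ indicate infection of $j$. For $g\in\mathcal H$ and $(u,v)\in[0,1]^2$, define
$$
Z_g(u,v)=\sum_{j\in J}\int_0^{u\wedge f_j}\mu_j\big([0,x-v)\big)\,\{dN_j(x)-(g*\mu_j)(x)\,dx\}.
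$$
These are estimating functions of the kind used for additive hazards (Aalen, 1980). Write $\|\cdot\|$ for the norm of $L^2([0,1]^2)$. From a fixed sequence that is $L^1$-dense in $\mathcal H$, choose the first $\hat\lambda$ with $\|Z_{\hat\lambda}\|\le\inf_g\|Z_g\|+1$. Let $\hat\Lambda$ be its integral.

For fixed $(u,v)$, $Z_\lambda(u,v)$ is the terminal value of a martingale in absolute time. Indeed, membership in $J$ is known at $e_j$, the integrands are predictable, and $j$ has hazard $\lambda*\mu_j$ during follow-up. This martingale has at most $m$ jumps, each of size at most $k$. Hence $\mathbb E\|Z_\lambda\|^2\le k^2m$, and $\|Z_\lambda\|\le m^{2/3}$ except with probability $k^2m^{-1/3}$.

Put $h=\hat\lambda-\lambda$ and $H=\hat\Lambda-\Lambda$. Since $\int_0^1h(v)\mu_j([0,x-v))\,dv=(H*\mu_j)(x)$,
$$
\int_0^1h(v)(Z_\lambda-Z_{\hat\lambda})(u,v)\,dv
=\sum_{j\in J}\int_0^{u\wedge f_j}(H*\mu_j)(h*\mu_j)\,dx
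=\frac12\sum_{j\in J}(H*\mu_j)(u\wedge f_j)^2 .
$$
Integrating over $u$ gives
$$
\sum_{j:f_j=1}\int_0^1(H*\mu_j)^2\le4L(2\|Z_\lambda\|+1).
$$
If $U\ge m^{3/4}$ and $\|Z_\lambda\|\le m^{2/3}$, some $j$ has $\int_0^1|H*\mu_j|\le Cm^{-1/24}$. Lemma 2 now proves Theorem 3, with bounded $m$ absorbed into $C$.

In the hub model with $m=n>k$, the set $J$ consists of the leaves and $U\ge pn$ on $\mathcal G$. Therefore $R_n(1)\le C(\ln n)^{-1-\beta}$, as claimed in Theorem 1(c).

## 3. Lower bounds

We compare hazards that agree on an initial interval $[0,t_0]$, so the observed history up to $t_0$ has the same law under each. Given a history in which all hubs have been infected, the remaining leaves have independent infection times with hazard $\alpha$. Since $\ln x\le x-1$, the conditional laws of the remaining data under total hazards $\alpha$ and $\alpha'$ satisfy
$$
\mathrm{KL}\le n\int_{t_0}^T\Big(\alpha\ln\frac\alpha{\alpha'}-\alpha+\alpha'\Big)\le n\int_{t_0}^T\frac{(\alpha-\alpha')^2}{\alpha'}, \tag{5}
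$$
where the integrands are zero wherever $\alpha=\alpha'$.

### 3.1 Interim analysis

Let $k\ge3$, and put
$$
\delta=\frac{2\ln(k-1)}{\ln n},\qquad s_0=\frac{\ln(k-1)+\mathrm i\pi}\delta,\qquad w=n^{-1/(3+2\beta)}.
$$
Then $\operatorname{Re}s_0=\frac12\ln n$ and $1+(k-1)e^{-s_0\delta}=0$. A perturbation proportional to $e^{s_0t}$ would be nearly invisible if the other hubs were infected exactly at $\delta$. Their actual infection times are random, so we use a prior that contains a nearly invisible direction for every likely outcome.

**The hazards.** Let $\lambda_0(t)=c_0(t-\delta/2)^\beta\mathbf 1_{t>\delta/2}$, with $c_0>0$ a constant such that $\|\lambda_0\|_\beta\le L/2$. Fix an integer $D>3+2\beta$ and a smooth $\chi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,2]$ and one on $[3,\infty)$. For $0\le l<D$ and $t\le1$, let
$$
g_l(t)=c_1\delta^\beta\chi(t/\delta)\frac{(t-1)^l}{l!}e^{s_0(t-1)}.
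$$
The $q$th derivative is $O(c_1\delta^{\beta-q})$, so $\|g_l\|_\beta\le Cc_1$. Direct integration gives
$$
\int_0^\tau g_0=c_1\delta^\beta\Big\{\frac{e^{s_0(\tau-1)}}{s_0}+O(\delta n^{-1/2})\Big\},\qquad\int_0^\tau|g_l|\le Cr_n(\tau). \tag{6}
$$
The first integral has modulus of order $r_n(\tau)$.

Choose $\zeta$ with $|\zeta|=1$ and $\zeta\int_0^\tau g_0>0$. Let $h_0=\operatorname{Re}(\zeta g_0)$, and let $h_1,\dots,h_{2D-2}$ be the real and imaginary parts of $g_1,\dots,g_{D-1}$. For a small enough constant $c_1>0$, all the hazards
$$
\lambda_\theta=\lambda_0+\sum_l\theta_lh_l,\qquad\theta\in[-2,2]^{2D-1},
$$
belong to $\mathcal H$, agree on $[0,2\delta]$, and are at least $c\delta^\beta$ on $[2\delta,1]$.

**Infection of the hubs.** Every contact interval exceeds $\delta/2$, so no other hub is infected before $\delta$. Hub $i$ is infected by time $\delta+w$ if some leaf $j$ has both $\tau_{1j}$ and $\tau_{ji}$ at most $(\delta+w)/2$. These events are independent over $j$, each with probability at least $cw^{2+2\beta}$. Thus
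$$
E=\{t_2,\dots,t_k\in[\delta,\delta+w]\}
$$
has probability at least $1-k\exp(-cnw^{2+2\beta})\to1$. It is determined by the history up to $t_0=2\delta$. Fix such a history in $E$. The estimates that follow are uniform over these histories.

**An invisible direction.** For $|z|\le1$,
$$
P(s_0+z/\delta)=1-e^{-z}+O(w/\delta),\qquad|1-e^{-z}|\ge|z|/4.
$$
By Rouché's theorem, $P$ has exactly one zero $s$ in a disc $|s-s_0|\le Cw/\delta^2$. Define $h$ and its coefficient vector $v$ by expanding
$$
h=\operatorname{Re}\Big\{\zeta\sum_{l<D}(s-s_0)^lg_l\Big\}=\sum_lv_lh_l .
$$
Then $v_0=1$ and the other coordinates are $o(1)$, so (6) gives $\int_0^\tau h\ge cr_n(\tau)$. Since $(w/\delta^2)^D=o(1/n)$, Taylor's theorem gives
$$
h(t)=\operatorname{Re}\{\zeta c_1\delta^\beta\chi(t/\delta)e^{s(t-1)}\}+O(\delta^\beta/n),\qquad0\le t\le1.
$$
For $t\ge5\delta$, every factor $\chi((t-t_i)/\delta)$ equals one, so the main terms in $(h*\mu)(t)$ cancel because $P(s)=0$. For $t\le5\delta$, each is $O(\delta^\beta n^{-1/2})$. Therefore
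$$
|(h*\mu)(t)|\le C\delta^\beta\big(n^{-1/2}\mathbf 1_{t\le5\delta}+n^{-1}\big),\qquad0\le t\le1.
$$
By (5), parameters that differ by $uv$ with $|u|\le1$ give conditional laws with $\mathrm{KL}\le C(\delta+1/n)$. By Pinsker's inequality, their total variation distance is $o(1)$.

**The Bayes bound.** Give $\theta$ the uniform prior on $[-1,1]^{2D-1}$. It remains uniform given the history up to $2\delta$. Put $\xi=\theta-\theta_0v$, so $\xi_0=0$. Given $\theta_0$, the other coordinates of $\xi$ are uniform on a translate of $[-1,1]^{2D-2}$ by $o(1)$. Also, the conditional law of the data under $\theta$ is within $o(1)$ of that under $\xi$.

Hence the joint law of $(\theta_0,\xi,\text{data})$ is within $o(1)$ in total variation of a law under which $\theta_0$ is uniform on $[-1,1]$ and independent of the other two. Since
$$
\Lambda_\theta(\tau)=\Lambda_\xi(\tau)+\theta_0\int_0^\tau h,
$$
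any estimator is within $\gamma\int_0^\tau h$ of $\Lambda_\theta(\tau)$ with probability at most $\gamma+o(1)$. Averaging over histories proves Theorem 1(b), which also supplies the lower bound in Theorem 1(c).

### 3.2 Coverage of the marginal Nelson–Aalen interval

On $\mathcal G$, the pairs formed by hub 1 and the uninfected leaves give $pn\le Y(u)\le2kn$ for $0<u\le1$. The total mass of $\widetilde N$ is at most $n+k$, so (2) gives $\widetilde\Lambda(\tau)\le C$ and $\widetilde\sigma(\tau)\le Cn^{-1/2}$.

Uniformly over the hazards of Section 3.1, with probability tending to one, at least $cn$ leaves have $\tau_{1j}\le\tau$. They are infected by time $\tau$, so all their mass in $\widetilde N$ lies in $[0,\tau]$ and $\widetilde\Lambda(\tau)\ge c$.

Both confidence limits are then within $Cn^{-1/2}=o(r_n(\tau))$ of $\widetilde\Lambda(\tau)$. By the Bayes bound, the coverage averaged over the prior is at most $\gamma+o(1)$ for every $\gamma>0$. This proves Theorem 1(d).

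### 3.3 Final analysis

With complete follow-up, we use a multiple zero of $P$ on the imaginary axis. Let $k\ge4$, and let $d$ be as in Theorem 2.

**Onset times.** We first find $0=x_1<x_2\le\dots\le x_k$ with
$$
\sum_{j=1}^ke^{\mathrm ix_j}x_j^l=0,\qquad0\le l<d. \tag{7}
$$
For $k=4$, take $0,\pi,\pi,2\pi$.

For $k\ge5$, we have $k-2d\in\{1,2\}$. Let $q_*=\lfloor d/2\rfloor\ge1$ and
$$
W_q=(-1)^q\binom dq\Big/\binom d{q_*},\qquad0\le q\le d.
$$
Then $0<|W_q|\le1$ and $\sum_qW_qq^l=0$ for $l<d$. For $q\ne q_*$, write $W_q$ as a sum of two unit complex numbers. These are linearly independent over $\mathbb R$ because $0<|W_q|<2$. Write $W_{q_*}=\pm1$ as a sum of $k-2d$ unit complex numbers.

This gives $k$ phases $\phi_j$, with labels $q_j$, that solve
$$
\sum_je^{\mathrm i\phi_j}(q_j+y\phi_j)^l=0,\qquad0\le l<d,
$$
at $y=0$. Consider the derivative with respect to the $2d$ phases whose labels differ from $q_*$. It is a real-linear isomorphism $\mathbb R^{2d}\to\mathbb C^d$ followed by an invertible Vandermonde matrix. By the implicit function theorem, there is a nearby solution at $y=1/(2\pi Q)$ for a large integer $Q$.

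The numbers $2\pi Qq_j+\phi_j$ then satisfy (7). Their minimum is attained only once, because the two phases labelled zero are distinct. Since (7) is preserved by translation, we can subtract this minimum and sort.

**Infection of the hubs.** Now put $w=n^{-1/(2+2\beta)}$ and $\delta=w^{1/(d+1)}$. For a nonzero smooth $\psi\ge0$ supported in $[0,1]$, let
$$
\lambda_0(t)=b(t)+c_0w^\beta\sum_{i=2}^k\psi\Big(\frac{t-\delta x_i/2}w\Big).
$$
Here $b\ge0$ is a fixed smooth function that vanishes on $[0,\tau/4]$ and is positive on $[\tau/2,1]$. Take $b$ and the constant $c_0>0$ small enough that $\|\lambda_0\|_\beta\le L/2$.

Call a contact interval *short* if it is at most $\tau/4$. This has probability of order $w^{1+\beta}=n^{-1/2}$. Call a leaf a *bridge* if at least two of its $2k$ incoming and outgoing intervals are short. A bridge $j$ has *type $i$* if its only short intervals are $\tau_{1j}$ and $\tau_{ji}$, and both lie in $[\delta x_i/2,\delta x_i/2+w]$.

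Each leaf is a bridge with probability at most $C/n$ and has any given type with probability at least $c/n$. By independence, with probability at least $c$, there is exactly one bridge of each type $2,\dots,k$ and no other bridge. A hub can be infected before $\tau/4$ only through a bridge. Thus the event
$$
E=\{t_i\in[\delta x_i,\delta x_i+2w]\text{ for }2\le i\le k\}
$$
has probability at least $c$. It is determined by the history up to $t_0=\tau/4$.

**An invisible direction.** Fix a smooth $\varphi$ with compact support in $(\tau/2,1)$ and $\varphi(\tau)=1$. Let
$$
h(t)=\epsilon\,\varphi(t)\sin\{(\tau-t)/\delta\},\qquad\epsilon=n^{-1/2}\delta^{-d}.
$$
Then $\|h\|_\beta\le C\epsilon\delta^{-\beta}=C\delta^{1+d\beta}\to0$, so $\lambda_0+h\in\mathcal H$. Two integrations by parts give $\int_0^\tau h=\epsilon\delta+O(\epsilon\delta^2)$. By (7) and a Taylor expansion of $\varphi$,
$$
\sum_jh(t-\delta x_j)=\epsilon\operatorname{Im}\Big\{e^{\mathrm i(\tau-t)/\delta}\sum_je^{\mathrm ix_j}\varphi(t-\delta x_j)\Big\}=O(\epsilon\delta^d).
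$$
On $E$, replacing $\delta x_j$ by $t_j$ changes this sum by $O(\epsilon w/\delta)=O(\epsilon\delta^d)$. Hence $|h*\mu|\le Cn^{-1/2}$. For large $n$, $h*\mu$ is supported in $(\tau/2,1)$, where $\lambda_0*\mu\ge b\ge c$.

By (5), the conditional divergence between $\lambda_0+h$ and $\lambda_0$ is bounded on $E$. Applying (3) conditionally gives
$$
R_n(\tau)\ge c\Pr(E)\,\epsilon\delta\ge cn^{-1/2}\delta^{1-d},
$$
which is the lower bound in Theorem 2(b).

## 4. Discussion

A short list of possible infectors does not guarantee that infection times carry nearly as much information as the transmission network. In the hub model, the minimax exponent first falls below $1/2$ at three hubs in the interim analysis and at four hubs in the final analysis. No change to the smoother, starting value or stopping rule of the EM algorithm can prevent this loss.

The proofs also indicate which data help. Knowing which leaves were infected by the index case restores the root-$n$ rate. Continuing follow-up can be just as valuable for $\Lambda(1)$, which determines the probability of infectious contact. With $k\ge3$, its interim minimax error is logarithmic. At the end of the epidemic, $A(\infty)$ equals $\Lambda(1)$ times the number of infected hubs, so it can be estimated at the root-$n$ rate for every $k$.

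The results have three main limitations:

1. The lower bounds and the coverage statement are worst-case results, and the least favorable hazards depend on $n$. They do not contradict limit theorems for a fixed hazard.
2. The lower bounds use shared infectors and a constant infectious period. They do not apply to the small-world network on which the marginal Nelson–Aalen estimator performed well.
3. For $k=3$ and $\tau<1$, the bounds differ by powers of $\ln n$. For $k\ge4$ and $\tau<1$, we have not determined the exact exponent in either analysis.

For three hubs, the risk sets and the lists of possible infectors look favorable even when the minimax error is logarithmic. A uniformly valid confidence interval must also account for the spacing of the onsets among the possible infectors.

## Appendix A. Small values of the onset transform

We prove Lemma 1, in which we may assume $\epsilon\le1/2$. The Turán–Nazarov inequality (Nazarov, 1994) applies to any sum $f(\omega)$ of at most $k$ terms $c_je^{\mathrm ia_j\omega}$ with real $a_j$. For an interval $I$ and a subset $B\subseteq I$ of positive measure, it states that
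$$
\sup_I|f|\le\{C_0\,\mathrm{Leb}(I)/\mathrm{Leb}(B)\}^{k-1}\sup_B|f|,
$$
where $C_0$ is absolute. Take $I=[-W,W]$ and $f(\omega)=P(\sigma+\mathrm i\omega)$. Since $f(0)\ge1$, this proves the lemma for $k=2$ and $k\ge4$. The case of one term is trivial.

For three terms, we must improve the exponent from $1/2$ to $1$. Write $P=1+u+v$, where $u=e^{-sa}$, $v=e^{-sb}$ and $0\le a\le b$. The moduli $|v|\le|u|\le1$ are constant on the vertical line. Let $B$ be the set in the lemma. If $\epsilon\ge|v|/100$, then $|1+u|\le101\epsilon$ on $B$, and the two-term bound applies.

Suppose $\epsilon<|v|/100$ and $\omega_0\in B$. Then $b|\omega_0|>\pi/2$, because otherwise $\operatorname{Re}P\ge1$. At $\omega_0$ we have $|u+v|\ge1-\epsilon$, so $|u|\ge0.49$ and
$$
2\operatorname{Re}(u\bar v)\ge-2\epsilon-|v|^2\ge-1.1|u||v|.
$$
With $\Gamma=a|u|+b|v|$, it follows that
$$
|f'(\omega_0)|^2=|au+bv|^2\ge a^2|u|^2+b^2|v|^2-1.1ab|u||v|\ge\Gamma^2/5 .
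$$
On the whole line, $|f'|\le\Gamma$ and $|f''|\le b\Gamma$.

Let $I_0$ be the interval centered at $\omega_0$ with radius $\rho=|v|/(5\Gamma)\le1/(5b)<W$. On $I_0$, Taylor's theorem gives $|f(\omega)-f(\omega_0)|\ge0.3\Gamma|\omega-\omega_0|$. Therefore
$$
\mathrm{Leb}(B\cap I_0)\le14\epsilon/\Gamma=35(\epsilon/|v|)\,\mathrm{Leb}(I_0).
$$
Also, $|1+u|\le\epsilon+\Gamma\rho+|v|\le2|v|$ throughout $I_0$.

Intervals of this kind centered at a maximal $\rho$-separated subset of $B$ cover $B$ with overlap at most three. By the two-term bound,
$$
\mathrm{Leb}(B)\le\frac{105\,\epsilon}{|v|}\,\mathrm{Leb}\{|\omega|\le2W:|1+u|\le2|v|\}\le CW\epsilon .\qquad\square
$$

## Appendix B. Recovering a cumulative hazard from one exposure history

We prove Lemma 2. Let $S=\sup_{[0,1]}|H|$ and $\Sigma=\frac14\ln(1/\eta)$. We may assume that $\eta$ is small and $S\ge\sqrt\eta$, since otherwise the conclusion is immediate. Extend $H$ by zero outside $[0,1]$, and put
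$$
G(y)=H(1-y/\Sigma)/S,\qquad\Psi(z)=\int_0^\Sigma G(y)e^{zy}\,dy .
$$
Then $\Psi$ is entire, and $|\Psi(z)|\le1/|\operatorname{Re}z|$ when $\operatorname{Re}z<0$. If $P$ is the Laplace transform of $\mu$,
$$
P(\Sigma z)\Psi(z)=\frac\Sigma S\int_0^\infty(H*\mu)(t)e^{\Sigma z(1-t)}dt .
$$
For $0<\operatorname{Re}z\le1$, splitting the integral at $t=1$ gives
$$
|P(\Sigma z)\Psi(z)|\le\frac{\Sigma e^\Sigma\eta}S+\frac k{\operatorname{Re}z}\le1+\frac k{\operatorname{Re}z}.
$$
Lemma 1 with $W=\Sigma$ shows that $\int_{-1}^1\ln^+\{1/|P(\Sigma x+\mathrm i\Sigma y)|\}\,dy\le C$ for every $x\ge0$. Thus the integral of $\ln^+|\Psi|$ over the square $[-1,1]^2$ is at most $C$. Since $\ln^+|\Psi|$ is subharmonic, $|\Psi(z)|\le C_1$ for $|z|\le1/2$, where $C_1$ depends only on $k$.

Let $F$ be the Fejér probability density with Fourier transform $(1-|\omega|/\nu)_+$, where $\nu=\min\{1/2,\pi/(4C_1)\}$. Fourier inversion gives
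$$
\sup|G*F|\le C_1\nu/\pi\le1/4. \tag{8}
$$
Choose $R$, depending only on $k$, so that $F$ gives mass at least $0.9$ to $[-R,R]$.

We have $|G|\le1$ everywhere and $|G(y_0)|=1$ for some $y_0\ge0$. Because $H(0)=0$, $G$ is Lipschitz on $[0,\infty)$ with constant $\|h\|_0/(S\Sigma)$. If this constant were at most $1/(4R)$, then $G$ would have constant sign and modulus at least $1/2$ on $[y_0,y_0+2R]$. This would give $|(G*F)(y_0+R)|\ge0.45-0.1$, contradicting (8). Hence
$$
\|h\|_0\ge S\Sigma/(4R). \tag{9}
$$

For $\beta=0$, this proves the lemma. For $\beta>0$, on any subinterval of $[0,1]$ of length $\Delta$, $H$ differs from its Taylor polynomial of degree $\lceil\beta\rceil$ by $O(\Delta^{1+\beta})$, and their derivatives differ by $O(\Delta^\beta)$. Markov's inequality for polynomials then gives
$$
\|h\|_0\le C_2(S/\Delta+\Delta^\beta).
$$
Taking $\Delta=8RC_2/\Sigma$ and using (9) yields $S\le C\Sigma^{-1-\beta}$. $\square$
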